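# ORDINAL OPTIMIZATION WITH GENERALIZED LINEAR MODEL AT ARBITRARY GAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to divide a sampling budget among systems that follow a generalized linear model, so that the probability of false selection decays at the highest rate. This rate is the value of a nonconvex problem, and its usual quadratic approximation is justified only for vanishing gaps between the systems. We remove the small-gap condition. When the linear predictors lie in a fixed compact interval, we compute an allocation that attains a fraction $1-\varepsilon$ of the optimal rate, in time polynomial in the input size and $1/\varepsilon$. The gaps, the features, the dimension, and the number of systems are arbitrary. The rate is that of maximum likelihood selection for canonical links, and its Kullback-Leibler upper bound for other links. We also show that without a bound on the predictors, no polynomial-time algorithm attains any constant fraction unless P = NP.

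## 1 INTRODUCTION

Suppose that one of $k$ stochastic systems must be selected after a fixed number of samples, and that the aim is to pick the one with the largest mean. Under a fixed allocation $\alpha$ of the samples, the probability of false selection decays exponentially at some rate $\rho(\alpha)$. Glynn and Juneja (2004) proposed using the allocation $\alpha^*$ that maximizes this rate.

Ahn and Shin (2020) carried this program over to systems described by $d$ features through a generalized linear model, such as drugs with binary outcomes. Here even the evaluation of $\rho(\alpha)$ is a nonconvex problem in $d$ variables. They therefore maximize a quadratic, or Euclidean, approximation. Their Theorem 1 states that its maximizer $\alpha^{\mathrm E}$ satisfies $\rho(\alpha^{\mathrm E})/\rho(\alpha^*)\to1$ on a regularity class of configurations, as the gap $\delta$ between the two best systems tends to zero. This leaves open whether a nearly optimal allocation is tractable at any given configuration.

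Our main result is that it is. On the regularity class, and under a growth condition satisfied by the standard models, we compute in polynomial time an allocation $\alpha^\varepsilon$ with
$$\rho(\alpha^\varepsilon)/\rho(\alpha^*)\ge1-\varepsilon\qquad\text{for all }\delta,\ k,\ d\text{ and all features}$$
(Theorem 1). We also prove that $\alpha^{\mathrm E}$ is within a dimension-free constant factor of optimal at every gap, although its efficiency need not tend to one when only $\delta$ shrinks. Finally, the regularity class cannot be dropped, however small $\delta$ is (Theorem 2).

The proof starts from the observation that every system is a competitor of the best one, which bounds the leverage of every feature vector. We deduce that the systems that move far under a most likely error lie in one of polynomially many sets of bounded weight. Once that set is known, the problem is nonconvex in only a bounded number of directions.

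Earlier tractable allocations mostly rest on quadratic approximations. Shin et al. (2018) use one for independent systems, and Ochoa Rivera and Tewari (2024) use one for logistic models with fixed confidence. Azizi et al. (2022) bound the error of an elimination algorithm in generalized linear models, while Ahn et al. (2024) and Ahn et al. (2025) treat high-dimensional and misspecified linear models. We know of no earlier polynomial-time approximation scheme for the present problem. Like the theorem of Ahn and Shin (2020), our results concern the static benchmark at a given parameter. Adaptive policies that must learn the parameter face separate limits (Goldberger 2026; Li and Wan 2026).

Section 2 sets up the problem, and Section 3 proves the main theorem. Section 4 gives the two negative results, and Section 5 lists open questions.

## 2 PROBLEM FORMULATION

### 2.1 Model Preliminaries

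The features $\mathbf x_1,\dots,\mathbf x_k$ span $\mathbb R^d$ and form the columns of $\mathbf X$. System $i$ has predictor $\kappa_i=\theta'\mathbf x_i$. Its output $Y_i$ has density $f(\cdot;\kappa_i)$ with respect to a base measure, where
$$f(y;\kappa)=\exp\{\eta(\kappa)y-A(\eta(\kappa))\},\qquad\kappa\in\mathcal K=(-\infty,\bar\kappa),\quad\bar\kappa\le\infty .$$
The family is nondegenerate. The function $\eta$ is smooth, has $\dot\eta>0$, and maps into the interior of the natural parameter space. The mean of $Y_i$ is $g(\kappa_i)=\dot A(\eta(\kappa_i))$ and its variance is $\sigma_i^2$. The link is *canonical* if $\eta$ is linear, as in all the examples of Ahn and Shin (2020). System 1 is the unique best, and we write $\delta_j=\kappa_1-\kappa_j$, $\delta=\min_{j\ne1}\delta_j$, and $\mathbf b_j=\mathbf x_j-\mathbf x_1$.

Fix a compact interval $J\subset\mathcal K$ and a positive integer $B$ that bounds its length. The class $\mathbf C$ consists of all configurations $(\mathbf X,\theta)$, of any size, such that every $\kappa_i$ lies in $J$ and some parameter gives all systems a common predictor in $J$. The second condition holds if the model has an intercept. It also holds if $0\in J$, which can always be arranged when $\mathcal K=\mathbb R$.

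Ahn and Shin (2020) define their class by positive lower and upper bounds on $\sigma_i/\dot g(\kappa_i)$. For the canonical Bernoulli, Poisson, and exponential models, this amounts to confining the predictors to a compact interval.

### 2.2 Large Deviations Preliminaries

Let $D_i(s)=D_{\mathrm{KL}}(f(\cdot;\kappa_i+s)\,\|\,f(\cdot;\kappa_i))$. We set $D_i(s)=\infty$ if $\kappa_i+s\notin\mathcal K$, and $0\cdot\infty=\infty$. Counting ties as errors, the estimate $\theta+u$ causes a false selection when $u$ lies in
$$\mathcal F=\{u:\ \mathbf b_j'u\ge\delta_j\text{ for some }j\neq1\}.$$
For $\alpha$ in the probability simplex $\Delta^{k-1}$, define
$$\rho(\alpha)=\inf_{u\in\mathcal F}\sum_i\alpha_iD_i(\mathbf x_i'u),\qquad\rho^{\mathrm E}(\alpha)=\inf_{u\in\mathcal F}\frac12\sum_i\alpha_iw_i(\mathbf x_i'u)^2,\tag{1}$$
where $w_i=\dot g(\kappa_i)^2/\sigma_i^2$. Both functions are concave and upper semicontinuous. Let $\alpha^*$ and $\alpha^{\mathrm E}$ be their maximizers, $\rho^*=\rho(\alpha^*)$, and $\alpha^{\mathrm{eq}}=(1/k,\dots,1/k)$.

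The rate of maximum likelihood selection, which Ahn and Shin (2020) take from Joutard (2004), is
$$\rho^{\mathrm{ML}}(\alpha)=\inf_{u}\sup_{\lambda\in\mathbb R^d}\sum_i\alpha_i\Psi_i(\mathbf x_i'u,\mathbf x_i'\lambda),\qquad\Psi_i(s,t)=-\log\mathsf E\,e^{t\,\partial_\kappa\log f(Y_i;\kappa_i+s)} .$$
Here $u$ ranges over the points of $\mathcal F$ whose predictors lie in $\mathcal K$. The number $\Psi_i(s,t)$ is the value at $\tau=t\dot\eta(\kappa_i+s)$ of the concave function
$$\tau\mapsto\tau g(\kappa_i+s)-A(\eta(\kappa_i)+\tau)+A(\eta(\kappa_i)).\tag{2}$$
This function attains its maximum $D_i(s)$ at $\tau=\eta(\kappa_i+s)-\eta(\kappa_i)$. Hence $\rho^{\mathrm{ML}}\le\rho$, and the choice $\lambda=u$ shows that $\rho^{\mathrm{ML}}=\rho$ for canonical links.

### 2.3 Problem Formulation

Given rational $\mathbf X$, $\theta$, and $\varepsilon\in(0,1)$, of total binary length $N$, we seek $\alpha$ with $\rho(\alpha)\ge(1-\varepsilon)\rho^*$. The following condition is in force throughout Section 3.

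**Assumption 1** (Growth) There is a positive integer $\Lambda$ such that, whenever $\kappa_i\in J$ and $\kappa_i+s\in\mathcal K$,
$$\ddot D_i(s)\ge-\Lambda,\qquad|s\dot D_i(s)|\le\Lambda(1+D_i(s))^\Lambda .$$
If $\bar\kappa<\infty$, then $D_i(s)\to\infty$ as $\kappa_i+s\uparrow\bar\kappa$. For rational $\kappa_i,s,U$, the number $\min\{D_i(s),U\}$ can be computed to any given number of bits in polynomial time.

This is checked from the formula $\dot D_i(s)=\dot g(\kappa_i+s)(\eta(\kappa_i+s)-\eta(\kappa_i))$.

- In the linear normal model, $D_i$ is quadratic.
- In the logistic, probit, and complementary log-log models, $s\dot D_i$ and $\ddot D_i$ are bounded.
- In the Poisson model, $D_i=e^{\kappa_i}((s-1)e^s+1)$, $s\dot D_i=s^2e^{\kappa_i+s}$, and $\ddot D_i=(1+s)e^{\kappa_i+s}$.
- In the exponential model, with $r=\kappa_i/(\kappa_i+s)$, we have $D_i=r-1-\log r$, $s\dot D_i=(1-r)^2$, and $\ddot D_i=r^2(2r-1)/\kappa_i^2$.

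**Notational convention.** Constants, including $c$ and $C$, are positive and depend only on the family and on $J$. Unnumbered ones may change from line to line.

The formula for $\dot D_i$ shows that $D_i$ increases with $|s|$ on each side of zero, and that $\ddot D_i(0)=w_i$. By compactness there are rational constants $a$ and $s_0\le1$ such that $J+[-s_0,s_0]\subset\mathcal K$ and
$$\ddot D_i\ge a\ \text{ on }[-s_0,s_0],\qquad D_i(s)\ge\tfrac a2\min\{s^2,s_0^2\}\ \text{ for all }s.\tag{3}$$
Likewise, $D_i(s)\le Cs^2$ as long as $\kappa_i+s$ stays in a fixed compact subset of $\mathcal K$.

We use two standard algorithmic facts. First, $p$ rational affine functions on a space of bounded dimension $r$ have $O(p^r)$ sign patterns. These can be listed in polynomial time by adding one function at a time and solving linear programs. Second, for a polynomial-time computable convex Lipschitz function on a rational polytope, the ellipsoid method finds a feasible point within a prescribed additive error of the minimum in polynomial time (Grötschel et al. 1988).

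## 3 GLOBAL APPROXIMATION FOR THE RATE FUNCTION

Fix a configuration in $\mathbf C$ and an allocation $\alpha$ with positive entries. Define
$$q=q(\alpha)=\min_{u\in\mathcal F}\sum_i\alpha_i(\mathbf x_i'u)^2=\min_{j\neq1}\frac{\delta_j^2}{\mathbf b_j'(\sum_i\alpha_i\mathbf x_i\mathbf x_i')^{-1}\mathbf b_j},$$
and normalize by
$$n_i=\alpha_i/q,\qquad M=\sum_in_i\mathbf x_i\mathbf x_i',\qquad\|u\|^2=u'Mu,\qquad F(u)=\sum_in_iD_i(\mathbf x_i'u).$$
Then $\min_{\mathcal F}\|u\|=1$ and $\rho(\alpha)=q\inf_{\mathcal F}F$. The *weight* of a set $H$ of systems is $n(H)=\sum_{i\in H}n_i$.

**Lemma 1** (Bounded leverage) Let $L=3B$. Then $q\le B^2$, and for all $u$, $i$, and $j$,
$$|\mathbf b_j'u|\le\delta_j\|u\|,\qquad\min_l|\mathbf x_l'u|\le\sqrt q\,\|u\|,\qquad|\mathbf x_i'u|\le L\|u\|.$$
In particular, $\mathbf x_i'M^{-1}\mathbf x_i\le L^2$.

*Proof of Lemma 1.* Let $\theta+u^0$ give all systems a common predictor in $J$. Then $u^0\in\mathcal F$ and $|\mathbf x_i'u^0|\le B$, so $q\le B^2$. The first inequality follows from $\mathbf b_j'M^{-1}\mathbf b_j\le\delta_j^2$, and the second from $\sum_l\alpha_l(\mathbf x_l'u)^2=q\|u\|^2$. For the third, write $\mathbf x_i=\mathbf x_l-\mathbf b_l+\mathbf b_i$ with the minimizing $l$. □

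**Proposition 1** (Euclidean comparison at every gap) There are rational constants $c_1,C_1$ with $c_1\le\inf_{\mathcal F}F\le C_1$. Consequently $c\rho^{\mathrm E}\le\rho\le C\rho^{\mathrm E}$ on $\Delta^{k-1}$, and $\rho(\alpha^{\mathrm E})\ge c\rho^*$.

*Proof of Proposition 1.* If $u\in\mathcal F$, then $\|u\|\ge1$. Monotonicity, Lemma 1, and (3) give
$$F(u)\ge F(u/\|u\|)\ge\tfrac a2\min\{1,s_0^2/L^2\}.$$

For the upper bound, if $\sqrt q\ge s_0/2$, then $F(u^0)\le CB^2/q\le C$. Otherwise take $\bar u\in\mathcal F$ with $\|\bar u\|=1$. We claim that some $u\in\mathcal F$ satisfies
$$\|u\|\le2B/s_0,\qquad\mathbf x_1'u\le s_0,\qquad\mathbf b_j'u\le\delta_j\ \text{ for all }j.$$
If $\mathbf x_1'\bar u\le s_0$, take $u=\bar u$. If not, Lemma 1 gives $l$ with $|\mathbf x_l'\bar u|<s_0/2$, so that $-\mathbf b_l'\bar u>s_0/2$. In that case take the first point of $\mathcal F$ on the ray $\{-t\bar u:t\ge0\}$.

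All predictors of $\theta+u$ lie in the fixed interval $[\min J-2BL/s_0,\ \max J+s_0]\subset\mathcal K$. Hence $F(u)\le C\|u\|^2\le C$.

The $w_i$ lie between two constants, so $\rho^{\mathrm E}$ is comparable to $q$. The comparison extends to the boundary of the simplex, because concave upper semicontinuous functions are continuous along segments. Finally, $\rho(\alpha^{\mathrm E})\ge c\rho^{\mathrm E}(\alpha^*)\ge(c/C)\rho^*$. □

To get from a constant factor to $1-\varepsilon$, we must locate the systems that leave the convex region $[-s_0,s_0]$. Since $D_i$ may be bounded, a bound on $F(u)$ gives no bound on $\|u\|$. The next lemma deals with this by rounding small weights to zero or one. Its proof is a one-sided variant of the online barrier method of Cohen et al. (2016), which builds on Batson et al. (2012). We derandomize it in the manner of Koller and Megiddo (1994).

**Lemma 2** (Rounding) For rational $\alpha$, one can compute in polynomial time a distribution on at most $k+1$ vectors $m\in(\{0\}\cup[1,\infty))^k$ such that each satisfies $\sum_im_i\mathbf x_i\mathbf x_i'\succ M/2$, and $\mathsf Em_i\le(1+2L^2)n_i$ for all $i$.

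*Proof of Lemma 2.* Given $m_1,\dots,m_t$, let $Z=M/2+\sum_{i\le t}(m_i-n_i)\mathbf x_i\mathbf x_i'$. We maintain a distribution on at most $k+1$ such partial vectors, each with $Z\succ0$, for which
$$\mathsf Em_i\le(1+2L^2)n_i\quad(i\le t),\qquad\mathsf E\,\mathbf x_i'Z^{-1}\mathbf x_i\le2L^2\quad(i>t).\tag{4}$$
Lemma 1 gives this for $t=0$, and the case $t=k$ is the assertion.

To extend a partial vector, write $\mathbf x=\mathbf x_{t+1}$, $n=n_{t+1}$, and $\omega=\mathbf x'Z^{-1}\mathbf x$. If $n\ge1$ or $n\omega\ge1$, set $m_{t+1}=\max\{n,1\}$, so that $Z$ does not decrease. Otherwise, let $m_{t+1}$ equal 1 with probability $n(1+(1-n)\omega)$, and 0 with the complementary probability $(1-n)(1-n\omega)$. Since $n\omega<1$, both outcomes give a positive definite matrix $Z_+$, and
$$Z_+^{-1}=Z^{-1}-\frac{m_{t+1}-n}{1+(m_{t+1}-n)\omega}\,Z^{-1}\mathbf x\mathbf x'Z^{-1}.$$
The fraction has mean $n(1-n)-(1-n)n=0$.

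In all cases, the conditional means of $Z_+^{-1}$ and $m_{t+1}$ are at most $Z^{-1}$ and $n(1+\omega)$. Thus (4) holds for $t+1$ under a distribution on at most $2k+2$ vectors. The distributions on these vectors that satisfy the $k$ inequalities (4) form a polytope with rational data of polynomial length. We compute one of its vertices, which has at most $k+1$ positive entries. □

**Proposition 2** (Localization) For rational $\alpha$, one can list in polynomial time a family $\mathcal H$ of sets of systems, each of weight at most $C$, with the following property. If $F(u)\le C_1$, then $\{i:|\mathbf x_i'u|>s_0\}$ is contained in some $H\in\mathcal H$.

*Proof of Proposition 2.* Let $F(u)\le C_1$ and $s_i=\mathbf x_i'u$. By (3),
$$\sum_in_i\min\{s_i^2,1\}\le K:=2C_1/(as_0^2).\tag{5}$$

*Step 1.* We remove the unbounded part of $u$. Some vector $m$ from Lemma 2 satisfies $\sum_im_i\min\{s_i^2,1\}\le K_1:=(1+2L^2)K$. The set $S=\{i:m_i>0,\ |s_i|>1\}$ then has at most $K_1$ elements. With $M_m=\sum_im_i\mathbf x_i\mathbf x_i'$, write $u=z_1+y$, where
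$$z_1=M_m^{-1}\sum_{i\in S}m_is_i\mathbf x_i,\qquad y=M_m^{-1}\sum_{i\notin S}m_is_i\mathbf x_i .$$
By the Cauchy-Schwarz inequality, $y'M_my=\sum_{i\notin S}m_is_i\mathbf x_i'y\le(K_1\,y'M_my)^{1/2}$. Hence $\|y\|^2\le2K_1$.

*Step 2.* We approximate $y$ by a perceptron-type argument, as in Zhang (2002). Start with $S'=\emptyset$, and let $z_2$ be the $M$-orthogonal projection of $y$ onto the span of $\{M^{-1}\mathbf x_i:i\in S'\}$. While some $i$ has $|\mathbf x_i'(y-z_2)|>s_0/3$, add it to $S'$ and update $z_2$. Since $\|M^{-1}\mathbf x_i\|\le L$, each addition lowers $\|y-z_2\|^2$ by at least $s_0^2/(9L^2)$. The process therefore ends with $|S'|\le18K_1L^2/s_0^2$.

The point $z=z_1+z_2$ satisfies $|\mathbf x_i'z-s_i|\le s_0/3$ for every $i$. It lies in the space
$$\operatorname{span}\big(\{M_m^{-1}\mathbf x_i:i\in S\}\cup\{M^{-1}\mathbf x_i:i\in S'\}\big).\tag{6}$$

*Step 3.* The set $H(z)=\{i:|\mathbf x_i'z|>2s_0/3\}$ contains every $i$ with $|s_i|>s_0$, and only indices with $|s_i|>s_0/3$. By (5), its weight is at most $9K/s_0^2$.

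There are polynomially many triples $(m,S,S')$ of the sizes above, and each space (6) has bounded dimension. On each such space, list all possible sets $H(z)$ from the sign patterns of the functions $\mathbf x_i'z\pm2s_0/3$. Let $\mathcal H$ consist of the listed sets of weight at most $9K/s_0^2$. □

We can now evaluate the rate. We discretize the few nonconvex directions, as Vavasis (1992) does for quadratic programs, and add a convexifying quadratic term in the spirit of Androulakis et al. (1995).

**Proposition 3** (Evaluation of the rate function) Given a rational $\alpha$ with $\min_i\alpha_i\ge\varepsilon/k$, one can compute a rational vector $v\ge0$ such that
$$\rho(\beta)\le\beta'v\ \text{ for all }\beta\in\Delta^{k-1},\qquad\alpha'v\le(1+\varepsilon)\rho(\alpha).$$
The time is polynomial in $N$, $1/\varepsilon$, and the length of $\alpha$. The length of $v$ is polynomial in $N$ alone.

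*Proof of Proposition 3. Step 1.* We first bound a minimizer. Let $\mathbf b_j'u\ge\delta_j$ for some $j\ne1$, and choose signs $e_i=\pm1$ with $e_i\mathbf x_i'u\ge0$. The cone $\{z:e_i\mathbf x_i'z\ge0\text{ for all }i\}$ is pointed. So $u$ is a nonnegative combination of its extreme rays $z_l$, which can be taken rational of length polynomial in $N$.

Delete the terms with $\mathbf b_j'z_l\le0$, and scale down the rest until $\mathbf b_j'u=\delta_j$. Each $\mathbf x_i'u$ moves toward zero without crossing it, so $F$ does not increase. The new point is a convex combination of the points $\delta_jz_l/\mathbf b_j'z_l$. By compactness, $F$ therefore has a minimizer $u^*$ on $\mathcal F$ with $|\mathbf x_i'u^*|\le W$ for all $i$, where $W=2^{\mathrm{poly}(N)}$ is known.

Since $n_i\ge\varepsilon/(kB^2)$, we also have $D_i(\mathbf x_i'u^*)\le U:=C_1B^2k/\varepsilon$. On the interval $\{D_i\le U+1\}$, Assumption 1 gives
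$$|s\dot D_i(s)|\le G:=\Lambda(U+2)^\Lambda,\tag{7}$$
so $D_i$ is $CG$-Lipschitz there. Bisection yields a compact rational interval $I_i\subseteq\{D_i\le U+1\}$ that contains $[-W,W]\cap\{D_i\le U\}$, and hence contains $\mathbf x_i'u^*$.

*Step 2.* We isolate the nonconvex directions. For $H\in\mathcal H$, put
$$M_H=\sum_{i\in H}n_i\mathbf x_i\mathbf x_i',\qquad M_0=M-M_H,\qquad\gamma=\min\{1,a/(2\Lambda)\}.$$
Since $\operatorname{tr}(M^{-1}M_H)\le L^2n(H)\le C$, the form $\gamma M_0-M_H=\gamma M-(1+\gamma)M_H$ has at most $C$ negative eigenvalues. Diagonalizing it by rational congruence gives a subspace of codimension at most $C$ on which $M_H\preceq\gamma M_0$. On this subspace $M\preceq2M_0$, so $M_0$ is positive definite there.

Let $Q$ be the $M_0$-orthogonal projection onto this subspace, and let $P=I-Q$. Then $P$ has rank at most $C$, and for all $z$,
$$(Qz)'M_H(Qz)\le\gamma\,z'M_0z,\qquad\|Qz\|^2\le2\,z'M_0z.\tag{8}$$

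*Step 3.* We discretize those directions. Let $H$ be the set that Proposition 2 provides for $u^*$. Then $(u^*)'M_0u^*\le K$ by (5). Lemma 1 and (8) give $|\mathbf x_i'Qu^*|\le R:=\lceil L\sqrt{2K}\rceil$.

Let $1/h\ge4$ be an integer, to be fixed below. Let $\Gamma$ consist of the multiples of $h$ in $[-R/h,R/h]$, together with the points
$$\pm2^l(1+rh)R/h,\qquad r=0,\dots,1/h-1,\quad l=0,\dots,\lceil\log_2(W+R)\rceil .$$
For $i\in H$, let $t_i$ be $\mathbf x_i'Pu^*$ rounded toward zero to a point of $\Gamma$. Call $i\in H$ *near* if $|t_i|<R/h$, and *far* otherwise. Then
$$|\mathbf x_i'Pu^*-t_i|\le h\quad(i\text{ near}),\qquad|\mathbf x_i'u^*-t_i|\le h|t_i|+R\le2h|t_i|\quad(i\text{ far}).\tag{9}$$
The vector $t=(t_i)_{i\in H}$ is determined by the signs of $k|\Gamma|$ affine functions on the range of $P$. Thus, for every $H\in\mathcal H$, we can list all candidates for $t$ in time polynomial in the input and $1/h$.

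*Step 4.* For each $H\in\mathcal H$, each candidate $t$, and each $j\ne1$, minimize
$$\Phi(u)=\sum_{i\notin H}n_iD_i(\mathbf x_i'u)+\sum_{i\text{ near}}n_i\Big[D_i(\mathbf x_i'u)+\Lambda(\mathbf x_i'Pu-t_i)^2\Big]$$
over the polytope defined by
$$\mathbf b_j'u\ge\delta_j,\qquad\mathbf x_i'u\in I_i\ \ (\text{all }i),\qquad|\mathbf x_i'u|\le s_0\ \ (i\notin H),\qquad|\mathbf x_i'u-t_i|\le2h|t_i|\ \ (i\text{ far}).$$
This problem is convex. Indeed, by (3), Assumption 1, and (8), the second derivative of $\Phi$ in a direction $z$ is at least
$$a\,z'M_0z+\Lambda\sum_{i\text{ near}}n_i\big[2(\mathbf x_i'Pz)^2-(\mathbf x_i'z)^2\big]\ \ge\ a\,z'M_0z-2\Lambda(Qz)'M_H(Qz)\ \ge\ 0.$$
Solve each feasible problem to within $h$. Every solution lies in $\mathcal F$.

*Step 5.* For the correct choice of $(H,t,j)$, the point $u^*$ is feasible. Let $\tilde u$ be the solution computed for this choice. For far $i$, both $\mathbf x_i'\tilde u$ and $\mathbf x_i'u^*$ lie in an interval of length at most $4h|t_i|$, on which $|\dot D_i|\le2G/|t_i|$ by (7). Together with $\Phi(\tilde u)\le\Phi(u^*)+h$ and (9), this gives
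$$F(\tilde u)\le F(u^*)+h+n(H)(\Lambda h^2+8Gh).$$
Evaluate $F$ to within $h$ at all computed solutions, and keep the best one, $\hat u$. Since $F(u^*)\ge c_1$, the choice $1/h=\lceil CG/\varepsilon\rceil$ gives $F(\hat u)\le(1+\varepsilon/2)F(u^*)$. This value of $1/h$ is polynomial in $k/\varepsilon$.

Finally, let $v_i$ be a dyadic upper approximation of $D_i(\mathbf x_i'\hat u)\le U+1$ with error at most $\varepsilon^2c_1q(\alpha^{\mathrm{eq}})/2$. This precision does not depend on $\alpha$. It suffices because $\rho(\alpha)\ge\varepsilon\rho(\alpha^{\mathrm{eq}})\ge\varepsilon c_1q(\alpha^{\mathrm{eq}})$. □

It remains to maximize over $\alpha$, which we do by multiplicative weights (Arora et al. 2012).

**Theorem 1** (Near-optimal allocation at every gap) Under Assumption 1, there is a deterministic algorithm that, for every configuration in $\mathbf C$ and every $\varepsilon\in(0,1)$, runs in time polynomial in $N$ and $1/\varepsilon$ and returns an allocation $\alpha^\varepsilon$ with $\min_i\alpha_i^\varepsilon\ge\varepsilon/(4k)$ and
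$$\frac{\rho(\alpha^\varepsilon)}{\rho(\alpha^*)}\ge1-\varepsilon .$$
The polynomial depends only on the family and on $J$.

*Proof of Theorem 1.* Let $\xi=\varepsilon/4$ and $V=2C_1k^2q(\alpha^{\mathrm{eq}})/\xi$. For $t=1,\dots,\bar t$, define probability vectors
$$p_i^t\propto\prod_{s<t}(1+\xi v_i^s/V),\qquad\alpha^t=(1-\xi)p^t+\xi\alpha^{\mathrm{eq}},$$
where $v^t$ is the output of Proposition 3 at $\alpha^t$ with accuracy $\xi$. Return the average $\alpha^\varepsilon$ of the $\alpha^t$.

We have $\rho(\alpha^{\mathrm{eq}})\le\rho^*\le k\rho(\alpha^{\mathrm{eq}})$. Propositions 1 and 3 therefore give $v_i^t\le2k\rho^*/\xi\le V\le Ck^2\rho^*/\xi$. Comparing the sum of the final products with one of its terms yields, for every $i$,
$$k\exp\Big(\frac\xi V\sum_t(p^t)'v^t\Big)\ge\prod_t(1+\xi v_i^t/V)\ge\exp\Big(\frac{\xi(1-\xi)}V\sum_tv_i^t\Big).$$
Take logarithms, average over $i$ with weights $\alpha_i^*$, and use $(\alpha^*)'v^t\ge\rho^*$. For $\bar t=\lceil Ck^2\xi^{-3}\log k\rceil$ we obtain
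$$\frac1{\bar t}\sum_t(p^t)'v^t\ge(1-\xi)\rho^*-\frac{V\log k}{\xi\bar t}\ge(1-2\xi)\rho^* .$$
Moreover, $\rho(\alpha^t)\ge(\alpha^t)'v^t/(1+\xi)\ge(1-2\xi)(p^t)'v^t$. Concavity now gives $\rho(\alpha^\varepsilon)\ge(1-2\xi)^2\rho^*\ge(1-\varepsilon)\rho^*$. The lengths of the $v^t$ have a common polynomial bound, so the lengths of the $\alpha^t$ and the total time are polynomial. □

For canonical links, Theorem 1 concerns the maximum likelihood rate itself. For other links it transfers to that rate as follows.

**Corollary 1** (Noncanonical links) If $\log f(y;\cdot)$ is concave for every possible output $y$, then
$$\frac{\rho^{\mathrm{ML}}(\alpha^\varepsilon)}{\sup_\alpha\rho^{\mathrm{ML}}(\alpha)}\ge1-\varepsilon-\frac{Ck\rho^*}\varepsilon .$$
In particular, for fixed $\mathbf X$ and $\varepsilon=\delta$, the ratio tends to one as $\delta\to0$.

*Proof of Corollary 1.* Write $\alpha=\alpha^\varepsilon$ and $\zeta=4k\rho^*/\varepsilon$. We may assume that $\zeta$ is below a small constant, since otherwise the bound is trivial.

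Take $u\in\mathcal F$ with predictors in $\mathcal K$. Choose $t\in(0,1]$ such that $s_i=t\mathbf x_i'u$ satisfies $\sum_i\alpha_iD_i(s_i)=\rho(\alpha)$. Then $D_i(s_i)\le\zeta$, so $s_i^2\le2\zeta/a$ by (3). Concavity of the log-likelihood gives $\Psi_i(\mathbf x_i'u,s_i)\ge\Psi_i(s_i,s_i)$. The point $s_i\dot\eta(\kappa_i+s_i)$ is within $Cs_i^2$ of the maximizer of (2), so
$$\Psi_i(s_i,s_i)\ge D_i(s_i)-Cs_i^4\ge(1-C\zeta)D_i(s_i).$$
The choice $\lambda=tu$ thus shows that $\rho^{\mathrm{ML}}(\alpha)\ge(1-C\zeta)\rho(\alpha)$. The bound follows from Theorem 1 and $\rho^{\mathrm{ML}}\le\rho^*$.

For the last claim, let $j$ be a second-best system. Testing $q$ at $u=\delta\mathbf b_j/(\mathbf b_j'\mathbf b_j)$ and applying Proposition 1 gives $\rho^*=O(\delta^2)$. □

We add two remarks. First, the degree of the polynomial in Theorem 1 does not depend on $d$, whereas a direct grid search for (1) takes time exponential in $d$. Second, the degree does depend on $J$, and our bound on it is large. The theorem establishes tractability in the sense of complexity theory, and we make no claim about practical speed.

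## 4 LIMITS IN THE BERNOULLI MODEL

In this section the outputs are Bernoulli and the link is logistic, so $\rho=\rho^{\mathrm{ML}}$.

### 4.1 The Euclidean Allocation

The allocation $\alpha^{\mathrm E}$ cannot take the place of $\alpha^\varepsilon$, even as $\delta\to0$. Let $\mathbf X$ be the $3\times3$ identity matrix and $\theta=(4,4-\delta,0)'$. Then
$$\rho^{\mathrm E}(\alpha)=\min\left\{\frac{\delta^2/2}{(\alpha_1w_1)^{-1}+(\alpha_2w_2)^{-1}},\ \frac8{(\alpha_1w_1)^{-1}+4/\alpha_3}\right\}.$$
The first term is at most $(1+o(1))w_1\delta^2/8$, uniformly in $\alpha$. At $\alpha=((1-t)/2,(1-t)/2,t)$ with fixed $t\in(0,1)$, a Taylor expansion shows that both $\rho$ and $\rho^{\mathrm E}$ are asymptotic to $(1-t)w_1\delta^2/8$. Hence $\rho^{\mathrm E}(\alpha^{\mathrm E})\sim w_1\delta^2/8$ and $\rho^*\ge(1-o(1))\rho^{\mathrm E}(\alpha^{\mathrm E})$. It also follows that $\alpha_1^{\mathrm E}$ stays away from zero.

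The two terms are equal at $\alpha^{\mathrm E}$, since otherwise moving mass between systems 2 and 3 would raise the minimum. Therefore $\alpha_3^{\mathrm E}\sim\rho^{\mathrm E}(\alpha^{\mathrm E})/2$. On the other hand, $\rho(\alpha)\le\alpha_3D_3(4)\le\alpha_3\log2$. We conclude that
$$\limsup_{\delta\to0}\rho(\alpha^{\mathrm E})/\rho^*\le\tfrac12\log2<0.35 .$$
Thus Theorem 1 of Ahn and Shin (2020) needs a further hypothesis on the gaps other than $\delta$.

### 4.2 Unbounded Predictors

A *hitting set* of a hypergraph is a set of vertices that meets every edge. For vertex weights $\beta\ge0$, let $\tau(\beta)$ be the least weight of a hitting set, and let $\tau^*$ be its maximum over probability vectors $\beta$.

We use the following consequence of the main theorem of Guruswami and Lee (2018). For every fixed $r\ge2$, there is a polynomial-time map from Boolean formulas to hypergraphs with at least one edge, with two properties.

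- If the formula is satisfiable, the vertices split into $r$ hitting sets. Hence $\tau^*\le1/r$.
- If it is not, every vertex set of measure at least $1/2$ contains an edge. Hence $\tau^*\ge1/2$.

Our proof encodes hitting sets by linear inequalities, as Arora et al. (1997) do for set covers. It ends with a pruning argument of the kind used by Beigel et al. (1995).

**Theorem 2** (Necessity of the regularity class) Fix $\chi\in(0,1]$ and a rational $\delta\in(0,1]$. Unless P = NP, no polynomial-time algorithm returns an allocation with $\rho(\alpha)\ge\chi\rho^*$ for every logistic configuration with gap $\delta$.

*Proof of Theorem 2. Step 1.* Take a hypergraph with vertex set $V$ of size $\nu$, and note that $1/\nu\le\tau^*\le1$. Write the parameter as $(t,z,y)\in\mathbb R^{2+\nu}$, with true value $(1,0,0)$, and let $\Theta$ be a large integer. We define the systems by their predictors.

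- Systems 1 and 2 have predictors $7\nu^2\Theta t$ and $7\nu^2\Theta t-\delta(t-z)$.
- Each vertex $v$ gives a system with predictor $t-y_v$.
- There are $p$ further systems, called *guards*. Their predictors are $\Theta$ times the forms $t+z$, $\ t\pm y_v/(3\nu)$ for each vertex $v$, and $t-(\nu+1)z+\sum_{v\in e}y_v$ for each edge $e$.

System 1 is best, with gap $\delta$.

Suppose a predictor moves from $\kappa>0$ to $\tilde\kappa$. The divergence equals $\kappa/(1+e^{\tilde\kappa})+\log(1+e^{-\kappa})$ minus the entropy of the new distribution. It is therefore at most $\kappa\min\{1,e^{-\tilde\kappa}\}+e^{-\kappa}$. By monotonicity, it is at least $\log\cosh(\kappa/2)$ if $\tilde\kappa\le0$.

*Step 2.* For a hitting set $S$, take $t=z=1$ and $y=2\nu\mathbf 1_S$. Systems 1 and 2 then tie. Vertices in $S$ have divergence at most 2, and the other vertices have divergence zero. All remaining predictors are at least $\Theta/3$. Hence
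$$\rho(\alpha)\le2\tau(\alpha|_V)+8\nu^2\Theta e^{-\Theta/3}\quad\text{for every }\alpha.\tag{10}$$

Conversely, spread half of the budget evenly over the guards, and the other half over the vertices according to a maximizer of $\tau$. Let $\Theta\ge4p+2$, and consider a parameter that causes a false selection. If some guard has a nonpositive predictor, the weighted divergence is at least $(\Theta/2-1)/(2p)\ge1$.

Otherwise $t>0$, $z>-t$, and $|y_v|<3\nu t$ for all $v$. If also $z<t$, then system 2 is below system 1, and all guard and vertex predictors are below $6\nu^2\Theta t$. This contradicts false selection, so $z\ge t$. The edge guards now give $\sum_{v\in e}y_v>\nu t$ for every edge $e$. Thus the vertices with negative predictors form a hitting set. Since $\log\cosh(1/2)>1/10$, we obtain $\rho^*\ge\tau^*/20$.

Choose a polynomially bounded $\Theta\ge4p+2$ for which the last term of (10) is at most $\chi/(40\nu)$. An algorithm as in the theorem then returns $\alpha$ with
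$$\tau(\alpha|_V)\ge\chi\tau^*/80.\tag{11}$$

*Step 3.* Fix an integer $m>160/\chi$ and let $r=2m$. Given $m$ formulas, build their hypergraphs on disjoint vertex sets $V_1,\dots,V_m$, with values $\tau_1^*,\dots,\tau_m^*$. Apply Step 2 to the hypergraph whose edges are all unions $e_1\cup\dots\cup e_m$ of one edge from each. Its size is polynomial. A set hits all these unions exactly when it hits all edges of one of the $m$ hypergraphs, so $\tau(\beta)=\min_l\tau_l(\beta|_{V_l})$.

Suppose that formula $l$ is the only satisfiable one, so that $\tau_l^*\le1/(2m)$. Placing mass $1/2$ on $V_l$ and at least $1/(2m)$ on each other block shows that $\tau^*\ge\tau_l^*/2$. By (11),
$$\alpha(V_l)\,\tau_l^*\ge\tau(\alpha|_V)\ge\chi\tau_l^*/160,$$
and hence $\alpha(V_l)>1/m$. We can therefore discard a formula whose block has the least mass, without changing whether at least one formula is satisfiable.

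To decide a given formula, start from the list containing only that formula. Substitute both values of the next variable into every listed formula, and discard as above until fewer than $m$ remain. Repeat until no variables are left. This decides satisfiability in polynomial time. □

## 5 CONCLUDING REMARKS

A nearly rate-optimal allocation can be computed in polynomial time at every gap and in every dimension, provided the predictors stay in a fixed compact interval. Without such a bound, even a constant fraction of the optimal rate is out of reach unless P = NP. Two questions remain open. One is whether the degree of the polynomial must grow with the interval. The other is whether $\rho^{\mathrm{ML}}$ admits a similar scheme at all gaps for noncanonical links, where Corollary 1 gives near-optimality only when $k\rho^*$ is small.

## REFERENCES

Ahn, D., and D. Shin. 2020. "Ordinal Optimization with Generalized Linear Model". In *Proceedings of the 2020 Winter Simulation Conference*, 3008–3019.

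Ahn, D., D. Shin, and A. Zeevi. 2025. "Feature Misspecification in Sequential Learning Problems". *Management Science*. https://doi.org/10.1287/mnsc.2022.00328.

Ahn, D., D. Shin, and L. Zheng. 2024. "Best-Arm Identification with High-Dimensional Features". In *Proceedings of the 2024 Winter Simulation Conference*.

Androulakis, I. P., C. D. Maranas, and C. A. Floudas. 1995. "αBB: A Global Optimization Method for General Constrained Nonconvex Problems". *Journal of Global Optimization* 7(4):337–363.

Arora, S., L. Babai, J. Stern, and Z. Sweedyk. 1997. "The Hardness of Approximate Optima in Lattices, Codes, and Systems of Linear Equations". *Journal of Computer and System Sciences* 54(2):317–331.

Arora, S., E. Hazan, and S. Kale. 2012. "The Multiplicative Weights Update Method: A Meta-Algorithm and Applications". *Theory of Computing* 8:121–164.

Azizi, M. J., B. Kveton, and M. Ghavamzadeh. 2022. "Fixed-Budget Best-Arm Identification in Structured Bandits". In *Proceedings of IJCAI 2022*.

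Batson, J., D. A. Spielman, and N. Srivastava. 2012. "Twice-Ramanujan Sparsifiers". *SIAM Journal on Computing* 41(6):1704–1721.

Beigel, R., M. Kummer, and F. Stephan. 1995. "Approximable Sets". *Information and Computation* 120(2):304–314.

Cohen, M. B., C. Musco, and J. Pachocki. 2016. "Online Row Sampling". *arXiv:1604.05448*.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–586.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". *arXiv:2607.11635*.

Grötschel, M., L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

Guruswami, V., and E. Lee. 2018. "Strong Inapproximability Results on Balanced Rainbow-Colorable Hypergraphs". *Combinatorica* 38(3):547–599.

Joutard, C. 2004. "Large Deviations for M-Estimators". *Mathematical Methods of Statistics* 13:179–200.

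Koller, D., and N. Megiddo. 1994. "Constructing Small Sample Spaces Satisfying Given Constraints". *SIAM Journal on Discrete Mathematics* 7(2):260–274.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". *arXiv:2611.41669*.

Ochoa Rivera, E., and A. Tewari. 2024. "Near Optimal Pure Exploration in Logistic Bandits". *arXiv:2410.20640*.

Shin, D., M. Broadie, and A. Zeevi. 2018. "Tractable Sampling Strategies for Ordinal Optimization". *Operations Research* 66(6):1693–1712.

Vavasis, S. A. 1992. "Approximation Algorithms for Indefinite Quadratic Programming". *Mathematical Programming* 57:279–311.

Zhang, T. 2002. "Covering Number Bounds of Certain Regularized Linear Function Classes". *Journal of Machine Learning Research* 2:527–550.
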